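\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\rbar}{\bar r}
\newcommand{\Dbar}{\bar\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ld}{\ell_\delta}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\title{Comparing tail forecasts: the sample size for each pair of
forecasters,\\ and when exceedances stop measuring it}
\author{Claude}
\date{Autonomous unpublished manuscript}

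\begin{document}
\maketitle

\begin{abstract}
Coelho (2026) showed that, at a fixed effect size, two interval forecasts at
miscoverage level $\alpha$ can be ranked after about $1/\alpha$ rounds if
their distance is bounded and misses are rare, and gave one pair for which
this order is necessary. We determine what each pair requires, with no bound
on the distance. For arbitrary adapted data we prove a finite-sample lower
bound on the advantage that any assumption-free confidence sequence can
certify. When misses are rare, one explicit sequence satisfies a
corresponding upper bound. The ratio of the two bounds tends to one when the
error level $\delta$ and the conditional miss probabilities tend to zero and
an iterated-logarithm term is negligible against $\log(1/\delta)$. In this
limit the constants 96 and 22 of the earlier bound both become 2. For
stationary ergodic comparisons with finite first moments we obtain the exact
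sample size as $\delta\to0$. We then show that boundedness matters in one
direction only. Take nested intervals scaled by an i.i.d.\ volatility with
finite mean, and fix the effect size and the error probabilities. Then
$O(1/\alpha)$ rounds always suffice to show that the wider interval is
better, but they suffice for the narrower one if and only if the volatility
is bounded. The narrower interval needs order $\alpha^{-1}\log(1/\alpha)$
rounds under exponential volatility, with a constant that we identify, and
order $\alpha^{-\nu/(\nu-1)}$ under a Pareto tail of index $\nu>1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

High-coverage prediction intervals, extreme quantiles and expected shortfall
(ES) are ranked by consistent scores, such as the interval score
\cite{gneiting}
\[
 \IS_\alpha(l,u;y)=(u-l)+\frac2\alpha\dist(y,[l,u]).
\]
Coelho \cite{coelho} observed that the difference of two such scores is
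predictable unless the outcome escapes one of the forecasts, and derived a
sample size from this. Suppose that the unpredictable part is at most
$\rbar$ in absolute value and is nonzero with conditional probability at
most $\pi$. By Theorem~2 of \cite{coelho}, an empirical-Bernstein confidence
sequence of level $\delta$ detects an average advantage $\Delta$ with
probability $1-\beta$ after
\begin{equation}
 \Bigl(96\,\frac{\rbar^2\pi}{\Delta^2}+22\,\frac{\rbar}{\Delta}\Bigr)
 \log\frac{4K}{\delta\beta}
 \label{eq:coelho}
\end{equation}
rounds, where $K$ is the size of a sufficiently large grid of stakes.
Theorem~3 of that paper gives two constant forecasts and a two-point outcome
for which the leading order is unavoidable. For intervals, both bounds
amount to about $1/\alpha$ rounds, that is, a constant number of misses.

This is a worst-case answer within a bounded class. It does not say what a
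given pair of forecasters needs. It also excludes forecasts that are
proportional to an unbounded volatility, which are the usual ones in risk
management. Our results address both points, in three parts.
\begin{enumerate}
\item \emph{Matching bounds for each pair} (Sections~\ref{sec:cs}
and~\ref{sec:rates}). We define a predictable quantity $W_t$ and show that
it is the smallest cumulative advantage that can be certified at round $t$,
up to explicit error factors. The lower bound holds for every valid
procedure and every law of the data. The upper bound is attained by a single
procedure when misses are rare. The error factors tend to one as
$\pi,\delta\to0$, provided an iterated logarithm of the scale is
$o(\log(1/\delta))$. No stationarity, uniform range or second moment is
assumed.
\item \emph{Exact sample sizes} (Section~\ref{sec:exact}). An integrable
stationary ergodic comparison needs $\{1+o(1)\}\log(1/\delta)/\I$ rounds as
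$\delta\to0$, for an explicit rate $\I$. If the ranges are unbounded, the
sequence of \cite{coelho} misses this by an unbounded factor. In the class
covered by \eqref{eq:coelho} we find the exact worst-case constant as
$\pi,\delta\to0$.
\item \emph{When a constant number of misses is not enough}
(Section~\ref{sec:scale}). For nested intervals with an i.i.d.\ integrable
volatility, at fixed $\delta$, $\beta$ and effect size, the order $1/\alpha$
fails exactly when the narrower interval is the better one and the
volatility is unbounded. We give the correct order when the upper quantiles
of the volatility vary regularly with index below one, and the exact
constant when they vary slowly.
\end{enumerate}
All proofs are collected in the Appendix.

\paragraph{Related work.}
Sequential forecast comparison was developed in \cite{henzi,choe}; the
running-average target used here is that of Choe and Ramdas \cite{choe}.
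Arnold et al.\ \cite[Section~3.4]{arnold} treat predictable but unbounded
ranges by dividing each score difference by its range, which changes the
target. Confidence sequences for a running average of conditional means
appear in \cite{howard,mineiro,chugg}. Our supermartingale is that of
Mineiro \cite{mineiro}, and our weighting of stakes is the stitching device
of \cite{howard}. For i.i.d.\ observations with a fixed range, optimal
widths and stopping times are governed by a minimal Kullback--Leibler
divergence \cite{shekhar,agrawal}, with second-order refinements in
\cite{deep}. Lemma~\ref{lem:dual} is a Lagrangian form of the dual formula
of Honda and Takemura \cite{honda} for that divergence. Those results do not
cover conditional laws and ranges that change with the history, which is the
situation of any forecaster that reacts to data. Heavy-tailed score
differences are studied from an asymptotic viewpoint in \cite{frederiksen}.
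The contamination argument in Section~\ref{sec:scale} descends from Bahadur
and Savage \cite{bahadur} and from its use for ES in \cite{coelho}. Our
additions are a range-dependent centring of Mineiro's supermartingale, the
proof that under rare misses it matches a centring that knows the law, the
lower bound for adapted data with unbounded ranges, and the dichotomy in
$\alpha$.

\section{The information in tail score differences}
\label{sec:setup}

In round $t$, side information $\xi_t$ in a standard Borel space is
revealed. It includes the forecasts of $A$ and $B$, and is followed by the
outcome $y_t\in\mathbb R$. Put $\G_t=\sigma(\xi_1,y_1,\ldots,y_{t-1},\xi_t)$
and $\E_t=\E[\,\cdot\mid\G_t]$, and let $P_t$ be the conditional law of
$y_t$. Let $d_t$ be the score of $A$ minus that of $B$, and
\[
 \Delta_t=\E_td_t,\qquad \Dbar_t=\frac1t\sum_{s\le t}\Delta_s,\qquad
 \bar d_t=\frac1t\sum_{s\le t}d_s .
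\]
We seek to certify $\Dbar_t>0$, that $B$ has been better. For the opposite
verdict, exchange $A$ and $B$. Throughout we assume the following.

\begin{condition}[Predictable centre and floor]
\label{cond}
$d_t=c_t+D_t$, where $c_t=c(\xi_t)$ and $D_t=D(\xi_t,y_t)$ for known
measurable functions $c$ and $D$. The minimum
$-R_t=\min_yD(\xi_t,y)\le0$ is attained at a point $y_t^\circ$ that is a
measurable function of $\xi_t$.
\end{condition}

We call $R_t$ the \emph{range} and write $p_t=\Pr(D_t\ne0\mid\G_t)$. We
consider laws under which each $\Delta_t$ is finite, and fix versions of
$P_t$ for which it is finite at every history.

\paragraph{Examples.}
The decompositions are those of \cite{coelho}. For intervals
$I_A=[l_A,u_A]$ and $I_B=[l_B,u_B]$, the centre $c$ is the difference of the
widths, and
\[
 D=\frac2\alpha\{\dist(y,I_A)-\dist(y,I_B)\},\qquad
 R=\frac2\alpha\max\{0,\,l_B-l_A,\,u_A-u_B\},
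\]
with the minimum attained at one of the four endpoints. For quantiles at a
lower-tail level $\tau$, $c=\tau(q_B-q_A)$, $D=(q_A-y)_+-(q_B-y)_+$ and
$R=(q_B-q_A)_+$. For forecasts $(v,e)$ of value-at-risk and ES under the FZ0
loss, $D=(v_A-y)_+/(\tau|e_A|)-(v_B-y)_+/(\tau|e_B|)$. This is minimal at
$y=v_A$ on the days with $|e_A|\le|e_B|$, so our results apply to the
comparison on those days, with $c_t=D_t=0$ on the others. The outcome need
not be floored. In each case $p_t$ is at most the conditional probability of
a miss or an exceedance.

\paragraph{Valid procedures.}
Let $L_t$ be a function of the first $t$ rounds and, possibly, of an
independent random seed. The sequence $L=(L_t)$ is \emph{valid} at level
$\delta\in(0,1)$ if $\Pr(\exists t:L_t>\Dbar_t)\le\delta$ under every law.
Its \emph{slack} is
\[
 S_t(L)=t(\Dbar_t-L_t).
\]
It certifies that $B$ is better, $L_t>0$, exactly when the cumulative
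advantage $t\Dbar_t$ exceeds the slack.

\paragraph{The benchmark.}
Let $\psi(x)=x-\log(1+x)$, with $\psi(-1)=\infty$. For $\lambda,\ell>0$
define
\begin{equation}
 \phi_s(\lambda)=\min_{u\ge\lambda R_s-1}\E_s\psi(\lambda D_s+u),\qquad
 W_t(\ell)=\inf_{\lambda>0}\frac{\ell+\sum_{s\le t}\phi_s(\lambda)}{\lambda}.
 \label{eq:W}
\end{equation}
We write $\ld=\log(1/\delta)$ and $W_t=W_t(\ld)$. For another law $Q$ of
$y_s$, let $g_s(Q)=\E_sD_s-\E_QD_s$ be the advantage that $Q$ removes, and
let $K_s(Q)=\KL(P_s\|Q)$.

\begin{lemma}[Duality]
\label{lem:dual}
The minimum in \eqref{eq:W} is attained at a $\G_s$-measurable
$u_s^*(\lambda)$, and
\[
 \phi_s(\lambda)=\max_Q\{\lambda g_s(Q)-K_s(Q)\},
\]
with a $\G_s$-measurable maximizer $Q_{s,\lambda}$. The ratio
$\phi_s(\lambda)/\lambda$ is nondecreasing, with limits $0$ at $\lambda=0$
and $\E_sD_s+R_s$ at $\lambda=\infty$.
\end{lemma}

Thus $W_t(\ell)$ is the Lagrangian value of the problem of removing as much
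advantage as possible at a total divergence of $\ell$. Its order has two
parts. With $\chi(x)=\min\{|x|,x^2\}$, let
\[
 V_t(\ell)=\inf_{\lambda>0}\frac{\ell+\sum_{s\le t}\E_s\chi(\lambda D_s)}{\lambda},
 \qquad
 M_t(\ell)=\inf_{z>0}\Bigl\{\ell z+\sum_{s\le t}(R_s-z)_+\Bigr\}.
\]

\begin{proposition}[Order of the benchmark]
\label{prop:order}
If $p_s\le1/2$ for all $s\le t$, then
\[
 \tfrac1{56}\{V_t(\ell)+M_t(\ell)\}\le W_t(\ell)\le4\{V_t(\ell)+M_t(\ell)\}.
\]
\end{proposition}

The first part is at most $2(\ell\sum_s\E_sD_s^2)^{1/2}$ and measures the
noise of the misses that the law produces. For integer $\ell$, the second is
the sum of the $\ell$ largest ranges. It accounts for misses that could have
happened, and it is present even if none is ever seen.

\section{A confidence sequence for unbounded ranges}
\label{sec:cs}

The sequence of \cite{coelho} discards a stake $\lambda$ permanently once
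$\lambda R_s\ge1$. We keep the stake and move the centre in that round, just
far enough to keep the bet solvent. Fix a scale $\lambda_0>0$. For integers
$j\ge1$ and $k\in\mathbb Z$ set
\[
 \eps_j=2^{-j},\qquad \lambda_{jk}=\lambda_0e^{k\eps_j},\qquad
 w_{jk}=\frac{\eps_j}{3(1+|k|)^2},\qquad
 h_s^{jk}=(\lambda_{jk}R_s-1+\eps_j)_+ .
\]
The weights sum to less than one. Define
\begin{equation}
 \hat L_t=\bar d_t-\inf_{j,k}\frac{1}{t\lambda_{jk}}
 \Bigl\{\log\frac1{\delta w_{jk}}
 +\sum_{s\le t}\psi\bigl(\lambda_{jk}D_s+h_s^{jk}\bigr)\Bigr\}.
 \label{eq:L}
\end{equation}

\begin{theorem}[Validity]
\label{thm:valid}
The sequence $\hat L$ is valid at level $\delta$. So is \eqref{eq:L} for any
finite or countable family of stakes $\lambda>0$, with weights summing to at
most one and $\G_s$-measurable shifts $h_s\ge\lambda R_s-1$.
\end{theorem}

The best shift is $u_s^*(\lambda)$, which depends on the unknown law $P_s$.
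Since $P_s$ may change arbitrarily from round to round, it cannot be
estimated in general. When misses are rare it does not have to be: a
slightly smaller stake compensates for not knowing it. Put
\[
 \kappa(\pi,\eps)=\max\Bigl\{1,\frac{5\pi}{(1-\pi)\eps^2}\Bigr\},
\]
so that $\kappa=1$ when $\eps\le1/2$ and $\pi\le\eps^2/6$.

\begin{lemma}[The shift need not be learned]
\label{lem:rare}
Let $0<\eps\le1/2$, $0<\lambda\le(1-\eps)\mu$ and
$h_s=(\lambda R_s-1+\eps)_+$. If $p_s\le\pi<1$, then
\[
 \frac{\E_s\psi(\lambda D_s+h_s)}{\lambda}\le
 \kappa(\pi,\eps)\,\frac{\phi_s(\mu)}{\mu}.
\]
\end{lemma}

\section{How many rounds each comparison needs}
\label{sec:rates}

Both bounds involve the same error term. For $\beta\in(0,1)$,
$\eps=2^{-j}$ and $x>0$, let
\[
 \Lambda=1+\frac1\eps\log\frac e\eps,\qquad
 J(x)=2+\Bigl|\log\frac{\lambda_0x}{\ld}\Bigr|,\qquad
 \eta(x)=\frac{\Lambda}{\ld}\log\frac{3J(x)^2}{\beta\eps^5}.
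\]
The scale $x$ enters only through an iterated logarithm. The parameters
$\eps$, $\beta$ and $\pi$ belong to the analysis; $\hat L$ does not use
them.

\subsection{Upper bound}

\begin{theorem}[Slack of the sequence]
\label{thm:upper}
Let $\eps=2^{-j}$ with $j\ge1$, and let $\pi<1$. Under any law, with
probability at least $1-\beta$,
\[
 S_t(\hat L)\le e^{4\eps}\max\{1+\eta(x),\,\kappa(\pi,\eps)\}\,x
\]
for all $t$ such that $p_1,\ldots,p_t\le\pi$ and all positive $x\ge W_t$.
\end{theorem}

\subsection{Lower bound}

\begin{theorem}[Slack of every valid sequence]
\label{thm:lower}
Let $\eps=2^{-j}$ with $j\ge3$, and let $L$ be valid at level $\delta$.
Under any law, with probability at least $1-\beta$,
\[
 S_t(L)\ge(1-4\eps)\{1-\eta(x)\}\,x
\]
for all $t$ and all positive $x\le W_t$ such that $\eta(x)<1$.
\end{theorem}

The sequence $L$ may have been designed for the law under which it is
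evaluated. Taking $x=W_t$ in both theorems gives the main conclusion. With
probability at least $1-2\beta$, at every round at which
$p_1,\ldots,p_t\le\eps^2/6$, $W_t>0$ and $\eta(W_t)\le\eps$,
\[
 S_t(L)\ge(1-5\eps)\,W_t\qquad\text{and}\qquad S_t(\hat L)\le e^{5\eps}\,W_t .
\]

The requirement $\eta<1$ makes Theorem~\ref{thm:lower} informative only for
very small $\delta$. At conventional levels the following extends the lower
bound of \cite{coelho} from one pair of forecasts to all pairs.

\begin{proposition}[Lower bound at conventional levels]
\label{prop:lower}
Let $L$ be valid at level $\delta<1/4$, and fix $t$ and $x>0$. If
$2t\Dbar_t\le x\le W_t(\log\{1/(4\delta)\})$ almost surely, then
$\Pr(L_t>0)\le1-\delta$.
\end{proposition}

For $\delta\le1/8$ we have $W_t(\log\{1/(4\delta)\})\ge W_t/3$.
Theorem~\ref{thm:upper} with $\eps=\pi=1/2$ and $\beta=\delta$ then matches
this bound up to an absolute constant times $1+\log J(x)/\ld$.

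\subsection{Exact constants}
\label{sec:exact}

Call a comparison \emph{stationary} if the process formed by $c_t$, $R_t$,
$D_t$ and the conditional law of $D_t$ given $\G_t$ is stationary and
ergodic, and $c_1$, $R_1$ and $D_1$ are integrable. The variable $\xi_1$ may
contain an infinite past. Define
\[
 \Delta=\E d_1,\qquad \I=\sup_{\lambda>0}\{\lambda\Delta-\E\phi_1(\lambda)\}.
\]

\begin{corollary}[Stationary comparisons]
\label{cor:stationary}
Consider a stationary comparison with $\Delta>0>\E(c_1-R_1)$. Then
$0<\I<\infty$. Fix $\omega>0$, let $t=\lceil\omega\ld/\I\rceil$, and let
$\delta\to0$.
\begin{enumerate}
\item If $\omega<1$, then $\Pr(L_t>0)\to0$ for all choices of valid
 sequences $L$.
\item If $\omega>1$, then $\Pr(L_t>0)\to1$ for valid sequences that are
 designed for the law.
\item If $p_1\le\eps^2/6$ almost surely for some $\eps=2^{-j}$, and
 $\omega>e^{3\eps}$, then $\Pr(\hat L_t>0)\to1$.
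\item For interval or quantile scores with $R_1$ unbounded, the
 empirical-Bernstein bound of \cite[Theorem~1]{coelho}, with any grid and
 weights, satisfies $\Pr(L^{\rm EB}_t>0)\to0$ for every $\omega$.
\end{enumerate}
\end{corollary}

The condition $\E(c_1-R_1)<0$ says that some outcomes would make $A$ the
better forecaster on average. Items 1 and 2 hold at every miscoverage level.
By item 3, not knowing the law costs a factor $1+O(\sqrt\pi)$ when
$p_t\le\pi$.

\begin{corollary}[The bounded class]
\label{cor:bounded}
Fix $v,\omega>0$ and let $\pi,\delta\to0$ at any rates. Put
$\Delta=v\pi\rbar$, $\lambda_0=1/\rbar$ and
\[
 t=\Bigl\lceil\frac{\omega\,\ld}{\pi\,\psi(v)}\Bigr\rceil .
\]
Consider all comparisons in which, almost surely, $R_s\le\rbar$,
$D_s\le\rbar$ and $p_s\le\pi$ for every $s$, and $\Dbar_t\ge\Delta$. If
$\omega>1$, then $\Pr(\hat L_t>0)\to1$ uniformly over this class. If
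$\omega<1$, the class contains quantile comparisons for which
$\Pr(L_t>0)\to0$ for all choices of valid sequences $L$.
\end{corollary}

This is the class to which \eqref{eq:coelho} applies, and
\[
 \frac1{\pi\psi(v)}\le2\,\frac{\rbar^2\pi}{\Delta^2}+2\,\frac{\rbar}{\Delta}.
\]
The term $\log K$ of \eqref{eq:coelho}, which grows like $\log\log(1/\pi)$
even at a fixed effect size $v$, has also disappeared.

\section{When the number of exceedances is not the sample size}
\label{sec:scale}

We now fix the error probabilities and let $\alpha\to0$, in the scale model
used in \cite{coelho} to study the Diebold--Mariano test. Let
$y_t=\sigma_tZ_t$, where $(\sigma_t)$ and $(Z_t)$ are independent i.i.d.\
sequences, $\sigma_t>0$ is the side information of round $t$, and
$\E\sigma_t=1$. The forecasts are $\sigma_t[-a,a]$ and $\sigma_t[-b,b]$ with
$0<a<b$. The score of the narrower interval minus that of the wider one is
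\begin{equation}
 \frac{2(b-a)}{\alpha}\,\sigma_t(X_t-\alpha),\qquad
 X_t=\min\Bigl\{1,\frac{(|Z_t|-a)_+}{b-a}\Bigr\}.
 \label{eq:scale}
\end{equation}
The law of $\sigma_t$ is fixed, while $a$, $b$ and the law of $Z_t$ may vary
with $\alpha$. We hold the effect size fixed by assuming
\[
 \E X_t/\alpha\to\theta\in(0,\infty),\qquad\theta\ne1 .
\]
For small $\alpha$ the wider interval is better if $\theta>1$, and the
narrower one if $\theta<1$. Call the better one $B$. Let $T_\alpha$ be the
least $t$ for which some sequence that is valid at level $\delta$ has
$\Pr(L_t>0)\ge1-\beta$. Let $U(t)=\inf\{z:\Pr(\sigma_1>z)\le1/t\}$.

\begin{theorem}[Dichotomy]
\label{thm:scale}
In this model, fix $\delta,\beta>0$ with $\delta+\beta<1$, and let
$\alpha\to0$.
\begin{enumerate}
\item If $\theta>1$, or if $\sigma_1$ is bounded, then
 $\alpha T_\alpha=O(1)$.
\item If $\theta<1$ and $\sigma_1$ is unbounded, then
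 $\alpha T_\alpha\to\infty$.
\item In the case of item 2, suppose that $U$ is regularly varying with
 index $\gamma\in[0,1)$, and let $t_\alpha\to\infty$ satisfy
 $U(t_\alpha)\sim(1-\theta)\alpha t_\alpha$. Then $T_\alpha\asymp t_\alpha$.
 If $\gamma=0$, then
 \[
  T_\alpha\sim t_\alpha\log\frac{1-\beta}{\delta}.
 \]
\end{enumerate}
\end{theorem}

Such a $t_\alpha$ exists by asymptotic inversion
\cite[Theorem~1.5.12]{bgt}. The expected number of misses in $T_\alpha$
rounds is at least $T_\alpha\E X_1\sim\theta\alpha T_\alpha$, so in item 2
it diverges. When the narrower interval is better, item 3 gives
\begin{align*}
 \alpha T_\alpha&\sim\frac{\log\{(1-\beta)/\delta\}}{1-\theta}\,\log\frac1\alpha
 &&\text{for exponential $\sigma_1$},\\
 \log(\alpha T_\alpha)&\sim s\sqrt{2\log(1/\alpha)}
 &&\text{for lognormal $\sigma_1$ with log-standard deviation $s$},\\
 \alpha T_\alpha&\asymp\alpha^{-1/(\nu-1)}
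 &&\text{if $\Pr(\sigma_1>z)\sim Cz^{-\nu}$ with $\nu>1$}.
\end{align*}
In the first two cases all moments are finite, and the normal approximation
would suggest $O(1/\alpha)$ rounds.

Proposition~\ref{prop:order} explains the asymmetry. A miss can only count
against the narrower interval. When the wider one is being certified,
$R_t=0$ and $M_t$ vanishes. When the narrower one is being certified, $R_t$
is proportional to $\sigma_t$. Its advantage accumulates at a rate of order
$\alpha$ in the same units, and must outweigh a few misses on the most
volatile days. The alternatives used in the proof add at most
$\log(1/\delta)$ expected misses to the whole sample, so they have
essentially the same overall coverage as the true law.

\section{Discussion}

The cost of a tail comparison has two sources: the noise of the misses, and
the largest distances by which $B$ is the less conservative forecaster.
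Under a uniform bound on the distances, counting exceedances accounts for
both. Without such a bound the second can dominate. It is computable from
the forecasts alone, and can be reported together with the number of
exceedances.

The lower bounds use validity under all laws, and they need not hold for
procedures that assume conditional calibration. We have proved first-order
optimality of a single sequence only when misses are rare; otherwise
Corollary~\ref{cor:stationary} attains the optimum with a sequence designed
for the law. The upper bounds in item 3 of Theorem~\ref{thm:scale} likewise
use a stake tuned to the law of the volatility, and the exact constant for
$\gamma>0$ remains open.

\appendix

\section{Proofs}

We use Ville's inequality \cite{ville}: a nonnegative supermartingale
started at one ever reaches $1/q$ with probability at most $q$. The function
$\psi$ is convex with $\psi(0)=0$, hence superadditive on $[0,\infty)$. From
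$\psi'(x)=x/(1+x)$ we get
\begin{equation}
 \psi(x)\ge\psi(|x|)\ge\frac{x^2}{2(1+|x|)},\qquad
 \psi(-z)\le\frac{z^2}{2(1-z)},\qquad
 \psi(Cv)\le C^2\psi(v),
 \label{eq:psi}
\end{equation}
for $x\ge-1$, $0\le z<1$, $v\ge0$ and $C\ge1$. Also $\psi\ge\chi/4$ on
$[-1,\infty)$ and $\psi\le\chi$ on $[-1/2,\infty)$. Finally, let
$\rho=\eps/\log(e/\eps)$, so that $\Lambda=1+1/\rho$. Then
\begin{equation}
 (1+x)^{-\rho}\le1-\rho x+\rho e^\eps\psi(x)\qquad(x\ge\eps-1).
 \label{eq:power}
\end{equation}
Indeed, the right side minus the left vanishes at $0$ together with its
derivative. Its second derivative is
$\rho(1+x)^{-2}\{e^\eps-(1+\rho)(1+x)^{-\rho}\}$, which is nonnegative
because $(1+\rho)\eps^{-\rho}\le e^{\rho\log(e/\eps)}=e^\eps$.

\subsection{Proof of Lemma~\ref{lem:dual}}

Fix a history and drop the index $s$. Let $u\ge u_0:=\lambda R-1$ and
$x=\lambda D+u$, so that $x\ge-1$ for every outcome. Let $K(Q)<\infty$, and
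let $r$ be the density with respect to $P$ of the absolutely continuous part
of $Q$. Then $K(Q)=-\E\log r$, and
\[
 \E\log(1+x)-K(Q)=\E\log\{(1+x)r\}\le\E\{(1+x)r\}-1\le\E_Qx .
\]
Hence $\E\psi(x)\ge\lambda g(Q)-K(Q)$.

To obtain equality, let $m(u)=\E(1+\lambda D+u)^{-1}$. This function is
decreasing, is finite and continuous on $(u_0,\infty)$, tends to
$m(u_0)\le\infty$ at $u_0$, and tends to $0$ at infinity. Let $u^*$ be the
least $u\ge u_0$ with $m(u)\le1$. It is measurable in the history, since
$\{u^*\le u\}=\{u\ge u_0,\ m(u)\le1\}$. With $x=\lambda D+u^*$, let
$Q_\lambda$ be the measure with $P$-density $1/(1+x)$, plus an atom of mass
$1-m(u^*)$ at $y^\circ$. If this mass is positive, then $u^*=u_0$, so
$1+x$ vanishes at $y^\circ$ and $P(\{y^\circ\})=0$. In all cases
$\E_{Q_\lambda}(1+x)=1$ and $K(Q_\lambda)=\E\log(1+x)<\infty$. Therefore
$\lambda g(Q_\lambda)-K(Q_\lambda)=\E\psi(x)$.

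It follows that $\phi(\lambda)/\lambda=\max_Q\{g(Q)-K(Q)/\lambda\}$ is
nondecreasing and at most $\E D+R$. The mixture of $P$ with an atom of mass
$q<1$ at $y^\circ$ has $g=q(\E D+R)$ and $K\le-\log(1-q)$, which gives the
limit at infinity. If $\lambda R\le1/2$, the choice $u=0$ gives
$\phi(\lambda)/\lambda\le\E\min\{|D|,\lambda D^2\}$, which tends to zero
with $\lambda$.

\subsection{Proof of Proposition~\ref{prop:order}}

We use $\chi(x+y)\le4\chi(x)+4\chi(y)$. The choice $u=(\lambda R_s-1/2)_+$
gives $\phi_s(\lambda)\le4\E_s\chi(\lambda D_s)+4u$. Given $\lambda',z>0$,
take $\lambda=\min\{\lambda',1/(2z)\}$. Then
$\ell/\lambda\le\ell/\lambda'+2\ell z$,
$\chi(\lambda D_s)/\lambda\le\chi(\lambda'D_s)/\lambda'$ and
$u/\lambda\le(R_s-z)_+$. This proves the upper bound.

For the lower bound, $p_s\le1/2$ gives
$\phi_s(\lambda)\ge\E_s\chi(\lambda D_s+u_s^*)/4\ge\chi(u_s^*)/8$. Hence
\[
 \E_s\chi(\lambda D_s)\le48\phi_s(\lambda),\qquad
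 (\lambda R_s-2)_+\le(u_s^*-1)_+\le\chi(u_s^*)\le8\phi_s(\lambda).
\]
The first inequality gives $V_t(\ell)\le48W_t(\ell)$. The second, with
$z=2/\lambda$, gives $M_t(\ell)\le8W_t(\ell)$.

\subsection{Proof of Theorem~\ref{thm:valid}}

For a component with stake $\lambda$ and weight $w$, let
$x_s=\lambda D_s+h_s\ge-1$. Since $\lambda(d_s-\Delta_s)=x_s-\E_sx_s$,
\[
 \exp\{\lambda(d_s-\Delta_s)-\psi(x_s)\}=(1+x_s)e^{-\E_sx_s}.
\]
The conditional mean of this factor is $(1+\E_sx_s)e^{-\E_sx_s}\le1$, so the
product over $s\le t$ is a nonnegative supermartingale, as in
\cite{mineiro}. If $\hat L_t>\Dbar_t$, the product exceeds $1/(\delta w)$
for some component. Apply Ville's inequality and sum over components.

\subsection{Proof of Lemma~\ref{lem:rare}}

Drop the index $s$. Since $\phi(\mu)/\mu$ is nondecreasing, we may assume
$\lambda=(1-\eps)\mu$. Let $u^*=u^*(\mu)$ and put
\[
 x=\mu D+u^*,\qquad u=(1-\eps)u^*,\qquad v=h-u,\qquad
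 z=\lambda D+h=(1-\eps)x+v .
\]
Then $z\ge\eps-1$. With $\Gamma=\psi(z)-(1-\eps)\psi(x)$, we must show
$\E\Gamma\le(\kappa-1)(1-\eps)\phi(\mu)$.

\paragraph{Step 1: the gain when $D=0$.}
Here $\Gamma=\psi(h)-(1-\eps)\psi(u^*)\le\psi(h)-\psi(u)$ by convexity.
Because $u\ge\lambda R-1+\eps$, either $u\ge h\ge0$ or $u<0=h$.
Superadditivity in the first case, and \eqref{eq:psi} in the second, give
$\psi(u)\ge\psi(h)+\psi(|v|)$. Thus $\Gamma\le-\psi(|v|)$ on $\{D=0\}$, and
\begin{equation}
 (1-p)\psi(|v|)\le(1-p)(1-\eps)\psi(u^*)\le(1-\eps)\phi(\mu).
 \label{eq:v}
\end{equation}

\paragraph{Step 2: the loss when $D\ne0$.}
We claim $\Gamma\le5\psi(|v|)/\eps^2$. If $v\ge-\eps/2$, convexity gives
$\Gamma\le\eps\psi(v/\eps)$. By \eqref{eq:psi}, this is at most
$\psi(v)/\eps$ for $v\ge0$, and at most $v^2/\eps\le3\psi(|v|)/\eps$ for
$-\eps/2\le v<0$. If $v<-\eps/2$, then
\[
 \Gamma\le\psi(z)-\psi(z+|v|)\le|v|/\eps,
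\]
because $\psi'\ge-1/\eps$ on $[\eps-1,\infty)$. In this case \eqref{eq:psi}
gives $\psi(|v|)\ge|v|\eps/(4+2\eps)\ge|v|\eps/5$, and the claim follows.

\paragraph{Step 3: combination.}
The two steps give
\[
 \E\Gamma\le\{5p/\eps^2-(1-p)\}\psi(|v|)\le(\kappa-1)(1-p)\psi(|v|),
\]
and \eqref{eq:v} completes the proof.

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: one component.}
Write $\lambda=\lambda_{jk}$, $w=w_{jk}$ and
$x_s=\lambda D_s+h_s^{jk}\ge\eps-1$. By \eqref{eq:power},
\[
 \prod_{s\le t}(1+x_s)^{-\rho}\exp\{\rho\E_sx_s-\rho e^\eps\E_s\psi(x_s)\}
\]
is a nonnegative supermartingale. With probability at least $1-\beta$ it
stays below $1/(\beta w_{jk})$ for all $t$ and all $k$. By \eqref{eq:L},
\[
 \lambda S_t(\hat L)\le\log\frac1{\delta w}
 +\sum_{s\le t}\{\E_sx_s-\log(1+x_s)\}.
\]
On the event above we therefore have, for all $t$ and $k$,
\begin{equation}
 \lambda S_t(\hat L)\le\ld+\Lambda\log\frac1{\beta w}
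 +e^\eps\sum_{s\le t}\E_s\psi(x_s).
 \label{eq:component}
\end{equation}

\paragraph{Step 2: the choice of the component.}
By continuity we may assume $x>W_t$. Write $\Phi=\sum_{s\le t}\phi_s$, and
choose $\mu'$ with $\{\ld+\Phi(\mu')\}/\mu'\le x$; then $\mu'\ge\ld/x$. Let
$\mu=\min\{\mu',\ld/(\eps x)\}$. Since $\Phi(\mu)/\mu$ is nondecreasing,
\[
 \{\ld+\Phi(\mu)\}/\mu\le(1+\eps)x .
\]
Take $k$ with $e^{-3\eps}\mu<\lambda_{jk}\le e^{-2\eps}\mu\le(1-\eps)\mu$.
Then $1+|k|\le\{J(x)+\log(1/\eps)\}/\eps\le J(x)/\eps^2$, so
$1/w\le3J(x)^2/\eps^5$. Now \eqref{eq:component} and Lemma~\ref{lem:rare}
give
\[
 S_t(\hat L)\le e^{3\eps}\{1+\eta(x)\}\frac{\ld}{\mu}
 +e^\eps\kappa\,\frac{\Phi(\mu)}{\mu}
 \le e^{4\eps}\max\{1+\eta(x),\kappa\}\,x .
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

The minimizing stake in \eqref{eq:W} depends on the whole path, whereas an
alternative law must be chosen round by round. We construct a finite family
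of alternatives such that every path is served by one of them. All
quantities below are computed from the kernels $P_s$ and regarded as
functions of the history. In Steps 1--3, $x>0$ and $\ell>0$ are fixed and
$n=1/\eps$.

\paragraph{Step 1: the alternatives.}
Let $\mu_0=0$ and $Q_s^0=P_s$. For $1\le i\le n$ let
\[
 \mu_i=\frac{\ell}{\{1-(i-1)\eps\}x},\qquad Q_s^i=Q_{s,\mu_i}.
\]
Write $g_s^i=g_s(Q_s^i)$ and $K_s^i=K_s(Q_s^i)$, and let the subscript
$1{:}t$ denote a sum over $s\le t$. By optimality of $Q_s^i$ and
$Q_s^{i+1}$,
\[
 \mu_i(g_s^{i+1}-g_s^i)\le K_s^{i+1}-K_s^i\le\mu_{i+1}(g_s^{i+1}-g_s^i).
\]
As $0\le\mu_i<\mu_{i+1}$, both differences are nonnegative.

For integers $0\le i<n$ and $0\le m\le n$, strategy $(i,m)$ uses in round
$s$ the kernel $Q_s=(1-\vartheta_s)Q_s^i+\vartheta_sQ_s^{i+1}$. Here
$\vartheta_s$ is the largest number in $[0,1]$ for which
$\sum_{s'\le s}\vartheta_{s'}(K_{s'}^{i+1}-K_{s'}^i)\le m\eps\ell$; it is
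$\G_s$-measurable. Since $K_s$ is convex and $g_s$ is affine,
\begin{equation}
 \sum_{s\le t}K_s(Q_s)\le K^i_{1:t}+m\eps\ell,\qquad
 \sum_{s\le t}g_s(Q_s)\ge g^i_{1:t}
 +\frac{\min\{m\eps\ell,\,K^{i+1}_{1:t}-K^i_{1:t}\}}{\mu_{i+1}}.
 \label{eq:strategy}
\end{equation}
We add the strategy $Q_s=Q_s^n$. There are at most $2n^2$ strategies, and
none depends on $t$.

\paragraph{Step 2: every path is served.}
We claim that if $W_t(\ell)\ge x$, then some strategy satisfies
\begin{equation}
 \sum_{s\le t}K_s(Q_s)\le\ell,\qquad\sum_{s\le t}g_s(Q_s)\ge(1-2\eps)x .
 \label{eq:served}
\end{equation}
By Lemma~\ref{lem:dual} and \eqref{eq:W}, we have
$g^i_{1:t}\ge x-(\ell-K^i_{1:t})/\mu_i$ for $i\ge1$. Let $i$ be the largest
index with $K^i_{1:t}\le\ell$. If $i=n$, then $g^n_{1:t}\ge(1-\eps)x$ and
the added strategy works. If $i=0$, strategy $(0,n)$ removes at least
$\ell/\mu_1=x$ by \eqref{eq:strategy}. Otherwise put
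$\ell'=\ell-K^i_{1:t}$ and $m=\lfloor\ell'/(\eps\ell)\rfloor$. Then
$\ell'-\eps\ell\le m\eps\ell\le\ell'<K^{i+1}_{1:t}-K^i_{1:t}$. Strategy
$(i,m)$ therefore has total divergence at most $\ell$ and removes at least
\[
 x-\frac{\ell'}{\mu_i}+\frac{\ell'-\eps\ell}{\mu_{i+1}}
 \ge x-\ell\Bigl(\frac1{\mu_i}-\frac1{\mu_{i+1}}\Bigr)
 -\frac{\eps\ell}{\mu_{i+1}}\ge(1-2\eps)x .
\]

\paragraph{Step 3: change of measure.}
Suppose $\ell=\ld-\Lambda\log(1/\beta')>0$ with $\beta'\in(0,1)$, and fix a
strategy. Let $\Q$ be the law that keeps the kernels of the side information
and the law of the seed, and draws $y_s$ from $\eps P_s+(1-\eps)Q_s$. Under
$\Q$ the conditional mean of $d_s$ is $\Delta_s-(1-\eps)g_s(Q_s)$. Let $N$
be the first $t$ at which
\[
 S_t(L)<(1-\eps)\sum_{s\le t}g_s(Q_s).
\]
Validity of $L$ under $\Q$ means that $\Q(N<\infty)\le\delta$.

Let $r_s$ be the $P_s$-density of the absolutely continuous part of $Q_s$,
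evaluated at $y_s$, and let $\tilde r_s=1+(1-\eps)(r_s-1)\ge\eps$. By
\eqref{eq:power}, convexity of $\psi$, $\E_sr_s\le1$ and
$e^\eps(1-\eps)\le1$,
\[
 \E_s\tilde r_s^{-\rho}\le1+\rho\{1-\E_sr_s+\E_s\psi(r_s-1)\}
 =1+\rho K_s(Q_s)\le e^{\rho K_s(Q_s)}.
\]
By Ville's inequality, outside an event of $\Pr$-probability $\beta'$,
\begin{equation}
 -\sum_{s\le t}\log\tilde r_s\le\sum_{s\le t}K_s(Q_s)
 +\frac1\rho\log\frac1{\beta'}\qquad\text{for all }t .
 \label{eq:llr}
\end{equation}
For an event $E$ determined by the first $t$ rounds and the seed,
$\Q(E)\ge\E[\mathbf 1_E\prod_{s\le t}\tilde r_s]$. Summing over the values
of $N$ gives
\[
 \Pr\Bigl(N<\infty,\ \prod_{s\le N}\tilde r_s\ge\delta/\beta'\Bigr)\le\beta'.
\]
If \eqref{eq:llr} holds and $\sum_{s\le N}K_s(Q_s)\le\ell$, the product is
at least $\delta/\beta'$ by the choice of $\ell$. The partial sums of the
$K_s(Q_s)$ are nondecreasing. So, outside an event of probability $2\beta'$,
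we have $N>t$ for every $t$ with $\sum_{s\le t}K_s(Q_s)\le\ell$. Take a
union over the strategies and use \eqref{eq:served}. With probability at
least $1-4\beta'/\eps^2$,
\begin{equation}
 S_t(L)\ge(1-3\eps)x\qquad\text{for all $t$ with }W_t(\ell)\ge x .
 \label{eq:onescale}
\end{equation}

\paragraph{Step 4: all scales.}
For $k\in\mathbb Z$ let
\[
 x_k=\frac{\ld e^{k\eps}}{\lambda_0},\qquad
 \beta_k'=\frac{\beta\eps^2}{12(1+|k|)^2},\qquad
 \ell_k=\ld-\Lambda\log\frac1{\beta_k'} .
\]
For each $k$ with $\ell_k>0$, apply \eqref{eq:onescale} with $\ell_k$ and
$x_k\ell_k/\ld$ in place of $\ell$ and $x$. The failure probabilities sum to
at most $\beta$. Now let $0<x\le W_t$ with $\eta(x)<1$, and take $k$ with
$x_k\le x<x_{k+1}$. Then $1+|k|\le J(x)/\eps$, and $12/\eps^4\le3/\eps^5$
gives $\ell_k\ge\{1-\eta(x)\}\ld>0$. By \eqref{eq:W},
$W_t(\ell_k)\ge W_t\ell_k/\ld\ge x_k\ell_k/\ld$. Hence
\[
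 S_t(L)\ge(1-3\eps)e^{-\eps}\{1-\eta(x)\}x\ge(1-4\eps)\{1-\eta(x)\}x .
\]

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\ell=\log\{1/(4\delta)\}$ and $\mu=2\ell/x$. Let $\Q$ draw $y_s$ from
$(1-\vartheta_s)P_s+\vartheta_sQ_{s,\mu}$, where $\vartheta_s\in[0,1]$ is
the largest value that keeps
$\sum_{s'\le s}\vartheta_{s'}K_{s'}(Q_{s',\mu})\le\ell$. By
Lemma~\ref{lem:dual}, $\mu g_s(Q_{s,\mu})=\phi_s(\mu)+K_s(Q_{s,\mu})$.
Consider the event $E=\{L_t>0,\ 2t\Dbar_t\le x\le W_t(\ell)\}$. If the
budget $\ell$ is exhausted by round $t$, the advantage removed is at least
$\ell/\mu=x/2$. If not, then on $E$ it is at least
$\sum_{s\le t}\phi_s(\mu)/\mu\ge x-\ell/\mu=x/2$. So $L$ errs on $E$ under
$\Q$, and $\Q(E)\le\delta$.

By convexity and the chain rule, the divergence of $\Pr$ from $\Q$ over $t$
rounds is at most $\ell$. The Bretagnolle--Huber inequality
\cite[Lemma~2.6]{tsybakov} gives $\Pr(E^c)+\Q(E)\ge e^{-\ell}/2=2\delta$.
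Hence $\Pr(L_t>0)=\Pr(E)\le1-\delta$.

\subsection{Proof of Corollary~\ref{cor:stationary}}

Write $\bar\phi=\E\phi_1$. By Lemma~\ref{lem:dual} and dominated
convergence, $\bar\phi(\lambda)/\lambda$ is nondecreasing with limits $0$
and $\E(D_1+R_1)>\Delta$. Hence $0<\I<\infty$. Note that
$\ld/t\to\I/\omega$.

\paragraph{Item 1.}
Let $\Delta^*=\inf_\lambda\{\I/\omega+\bar\phi(\lambda)\}/\lambda$. The
expression minimized is at least $\Delta+(1/\omega-1)\I/\lambda$, and its
limit at infinity exceeds $\Delta$. So $\Delta^*>\Delta$. Write
\[
 W_t/t=\inf_{z>0}\{z\ld/t+f_t(z)\},\qquad
 f_t(z)=\frac zt\sum_{s\le t}\phi_s(1/z).
\]
The function $f_t$ is nonnegative and nonincreasing, and
$f_t(z)\to z\bar\phi(1/z)$ almost surely by the ergodic theorem. Fix
$\zeta>0$ and an integer $n$. For $(i-1)\zeta<z\le i\zeta$ the expression in
braces is at least $(i-1)\zeta\ld/t+f_t(i\zeta)$, and for $z>n\zeta$ it is
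at least $n\zeta\ld/t$. Thus
$\liminf W_t/t\ge\min\{\Delta^*-\zeta\I/\omega,\ n\zeta\I/\omega\}$, and so
$\liminf W_t/t\ge\Delta^*$ almost surely.

Take $\Delta'\in(\Delta,\Delta^*)$ and $\eps$ with
$(1-4\eps)\Delta'>\Delta$, and apply Theorem~\ref{thm:lower} with
$x=t\Delta'$. Here $J(x)$ is bounded, so $\eta(x)\to0$. Since
$\Dbar_t\to\Delta$, we get $\limsup\Pr(L_t>0)\le\beta$ for every $\beta$.

\paragraph{Items 2 and 3.}
A fixed component of weight $w$ gives a positive bound once
\[
 \sum_{s\le t}\{\lambda d_s-\psi(\lambda D_s+h_s)\}>\ld+\log(1/w).
\]
By the ergodic theorem, it suffices that the summands have mean greater than
$\I/\omega$. For item 2, use the single component with
$h_s=u_s^*(\lambda)$, where $\lambda\Delta-\bar\phi(\lambda)>\I/\omega$. It
is valid by Theorem~\ref{thm:valid}. For item 3, choose $\mu$ with
$e^{-3\eps}\{\mu\Delta-\bar\phi(\mu)\}>\I/\omega$ and a stake
$\lambda=\lambda_{jk}\in(e^{-3\eps}\mu,e^{-2\eps}\mu]$. By
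Lemma~\ref{lem:rare}, the mean is at least
$\lambda\{\Delta-\bar\phi(\mu)/\mu\}>\I/\omega$.

\paragraph{Item 4.}
The bound $L_t^{\rm EB}$ is the value of $m$ at which a weighted sum of
terms $\exp\{\lambda t(\bar d_t-m)-V\}$, with $V\ge0$ and total weight at
most one, equals $2/\delta$. It is $-\infty$ if all terms vanish. A term is
set to zero unless $\lambda\max_{s\le t}R_s<1$. Hence
$L_t^{\rm EB}\le\bar d_t-(\ld/t)\max_{s\le t}R_s$. By ergodicity the
maximum tends to infinity almost surely, while $\bar d_t\to\Delta$.

\subsection{Proof of Corollary~\ref{cor:bounded}}

Let $\omega>1$ and $\mu=v/\{(1+v)\rbar\}$. Taking $u=0$ in \eqref{eq:W}
gives $\phi_s(\mu)\le\pi\psi(-\mu\rbar)=\mu\Delta-\pi\psi(v)$. Hence
\[
 W_t\le x:=(1-\zeta)t\Delta,\qquad
 \zeta=\Bigl(1-\frac1\omega\Bigr)\frac{(1+v)\psi(v)}{v^2}\in(0,1).
\]
The ratio $\lambda_0x/\ld$ has a positive finite limit. Fix $\beta$, and fix
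$\eps$ with $e^{4\eps}(1-\zeta)<1$. Then $\eta(x)\to0$ and eventually
$\kappa=1$, so Theorem~\ref{thm:upper} gives $S_t(\hat L)<t\Delta$ with
probability at least $1-\beta$.

Now let $\omega<1$. Take quantile forecasts $q_B=q_A+\rbar$ at the
lower-tail level $\tau=(1+v)\pi$, and i.i.d.\ outcomes equal to $q_A$ with
probability $\pi$ and to $q_B$ otherwise. This comparison belongs to the
class. If the probability $\pi$ is replaced by $\tau$, every $\Delta_s$
becomes zero. The log-likelihood ratio of one round has mean
$\{1+o(1)\}\pi\psi(v)$ and variance $O(\pi)$. For $\omega<\omega'<1$, its
sum over $t$ rounds is therefore below $\omega'\ld$ with probability tending
to one. Thus $\Pr(L_t>0)\le\delta^{1-\omega'}+o(1)$.

\subsection{Proof of Theorem~\ref{thm:scale}}

We drop the constant factor in \eqref{eq:scale}. If $\theta>1$, then
$c_s=-\alpha\sigma_s$, $D_s=\sigma_sX_s$ and $R_s=0$. If $\theta<1$, then
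$c_s=\alpha\sigma_s$, $D_s=-\sigma_sX_s$ and $R_s=\sigma_s$. Truncating
$\sigma_s$ at a level $z$ and using $X_s^2\le X_s$ gives
\[
 \E\Bigl|\sum_{s\le t}(\sigma_sX_s-\E X_1)\Bigr|
 \le z(t\E X_1)^{1/2}+2t\,\E X_1\,\E(\sigma_1-z)_+ .
\]
Together with the law of large numbers for $\sigma_s$, this shows that
\begin{equation}
 \frac1{\alpha t}\sum_{s\le t}d_s\to|\theta-1|
 \quad\text{in probability whenever $\alpha\to0$ and $\alpha t\to\infty$.}
 \label{eq:lln}
\end{equation}
For the upper bounds we use \eqref{eq:L} with one component, of weight one,
with $h_s=(\lambda R_s-1+\eps)_+$.

\paragraph{Item 1.}
Take $\eps=1/2$. For small $\lambda$, all shifts vanish almost surely. By
convexity, $\E\psi(\lambda D_1)\le\E X_1\,\E\psi(\pm\lambda\sigma_1)$, with
the sign of $\theta-1$. By dominated convergence,
$\E\psi(\pm\lambda\sigma_1)/\lambda\to0$ as $\lambda\to0$. By Markov's
inequality we can therefore fix $\lambda$ so that, for small $\alpha$ and
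every $t$,
$\sum_{s\le t}\psi(\lambda D_s)\le\lambda|\theta-1|\alpha t/4$ with
probability at least $1-\beta/2$. Let $t=\lceil C/\alpha\rceil$. For large
$C$ and small $\alpha$, \eqref{eq:lln} gives
$\sum_{s\le t}d_s\ge|\theta-1|\alpha t/2$ with probability at least
$1-\beta/2$. On both events $L_t>0$, provided $\lambda|\theta-1|C/4>\ld$.

\paragraph{Upper bounds in item 3.}
Fix $\omega>0$, $m>1$ and $\eps\in(0,1/2]$. Let
$t=\lceil\omega t_\alpha\rceil$, $z=U(mt)$ and $\lambda=(1-\eps)/z$. Since
$U$ is unbounded, $\alpha t\to\infty$ and $\lambda\to0$. The event
$F=\{\max_{s\le t}\sigma_s\le z\}$ has probability at least $1-1/m$, and on
$F$ all shifts vanish. For $\sigma\le z$, \eqref{eq:psi} gives
$\psi(-\lambda\sigma)\le\lambda\sigma\min\{1,\lambda\sigma\}/(2\eps)$. By
convexity and dominated convergence,
\[
 \E\Bigl[\mathbf 1_F\sum_{s\le t}\psi(\lambda D_s)\Bigr]
 \le t\,\E X_1\,\E[\psi(-\lambda\sigma_1);\,\sigma_1\le z]
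 =o(\lambda\alpha t).
\]
Regular variation gives
$(1-\theta)\lambda\alpha t\to(1-\eps)\omega^{1-\gamma}m^{-\gamma}$. If this
limit exceeds $\ld$, then \eqref{eq:lln} gives
$\liminf\Pr(L_t>0)\ge1-1/m$. Taking $m>1/\beta$ and $\omega$ large proves
$T_\alpha=O(t_\alpha)$.

Let $\gamma=0$ and $\omega>\log\{(1-\beta)/\delta\}$. Choose
$\beta'\in(0,\beta)$, $\eps$ and $m$ such that
\[
 (1-\eps)\omega>\log\frac{1-\beta'}{\delta},\qquad
 (1-\beta')(1-1/m)>1-\beta .
\]
Using the seed, run the above sequence at level $\delta/(1-\beta')$ with
probability $1-\beta'$, and report $-\infty$ otherwise. The result is valid
at level $\delta$, and its power at round $t$ eventually exceeds $1-\beta$.
Thus $\limsup T_\alpha/t_\alpha\le\log\{(1-\beta)/\delta\}$.

\paragraph{A contamination inequality.}
Let $\theta<1$. Fix $0<\ell<\log\{(1-\beta)/\delta\}$, so that
$\zeta:=1-\beta-\delta e^\ell>0$. For an integer $n\ge1$ and $z>0$, put
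$q_n=1-e^{-\ell/n}$. Let $\Q$ differ from $\Pr$ only in the first $n$ rounds
with $\sigma_s\ge z$, in each of which the outcome is replaced by
$b\sigma_s$ with probability $q_n$. Then $\Q\ge e^{-\ell}\Pr$, and each such
round lowers the conditional mean of $d_s$ by at least $q_nz(1-\E X_1)$.
Suppose that $n$ such rounds have occurred by round $t$ and that
$t\Dbar_t\le nq_nz(1-\E X_1)$. Then $L_t>0$ is an error under $\Q$. The
intersection of these three events thus has $\Pr$-probability at most
$\delta e^\ell$. We may assume $T_\alpha<\infty$, and at $t=T_\alpha$ we
obtain
\begin{equation}
 \zeta\le\Pr\bigl(\#\{s\le t:\sigma_s\ge z\}<n\bigr)
 +\Pr\Bigl((\alpha-\E X_1)\sum_{s\le t}\sigma_s>nq_nz(1-\E X_1)\Bigr).
 \label{eq:contam}
\end{equation}

\paragraph{Item 2.}
Take $n=1$ and $z>0$ with $\Pr(\sigma_1<z)<\zeta/2$. If $T_\alpha$ were
bounded along a subsequence, the second term of \eqref{eq:contam} would tend
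to zero, a contradiction. So $T_\alpha\to\infty$. If $\alpha T_\alpha\le C$
along a subsequence, take $n=1$ and $z=2C/q_1$. The first term tends to zero
because $\sigma_1$ is unbounded, and the second by the law of large numbers.
This is again a contradiction.

\paragraph{Lower bounds in item 3.}
Fix $n$ and $m\ge\max\{2n,8/\zeta\}$, and take $z=U(t/m)$ with $t=T_\alpha$.
The count in \eqref{eq:contam} is binomial with mean at least $m$, so by
Chebyshev's inequality the first term is at most $4/m\le\zeta/2$. The second
term is then at least $\zeta/2$, and the law of large numbers forces
$\liminf(1-\theta)\alpha t/U(t/m)\ge nq_n$. With $f(t)=t/U(t)$, this reads
\[
 \liminf f(T_\alpha)/f(t_\alpha)\ge nq_nm^{-\gamma}.
\]
The function $f$ is regularly varying with index $1-\gamma>0$, and so is
asymptotic to a nondecreasing function \cite[Theorem~1.5.3]{bgt}. Hence
$\liminf(T_\alpha/t_\alpha)^{1-\gamma}\ge nq_nm^{-\gamma}>0$. If $\gamma=0$,
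let $n\to\infty$, so that $nq_n\to\ell$, and then let $\ell$ increase to
$\log\{(1-\beta)/\delta\}$.

\end{document}
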